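# Preemption in On-line Scheduling with Rejection: Four Machines and Many Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic on-line scheduling with rejection on $m$ identical machines, where the cost is the makespan plus the penalties of the rejected jobs. Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie proved that the competitive ratio is at least the positive root $\rho_m$ of $\rho^m=\rho^{m-1}+\dots+\rho+1$. This bound also holds with preemption.

Our main result is that on four machines the optimal preemptive ratio is exactly $\rho_4\approx1.9276$, while every non-preemptive algorithm has ratio at least $1.954$. For each $m\ge5$ we prove a non-preemptive lower bound of $2.014$. Combined with the known results for two and three machines, this shows that $\rho_m$ is attainable without preemption exactly when $m\le3$, and that four is the smallest number of machines on which preemption lowers the ratio.

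For preemptive algorithms that work for all $m$, we raise the lower bound from $2.1245$ to $2.1828$ and reduce the upper bound from $2.3875$ to $2.339$.

## 1 Introduction

In *Multiprocessor Scheduling with Rejection* (MSR), introduced by Bartal et al. [2], jobs arrive one at a time at a system of $m$ identical machines. Each job has a processing time and a penalty. Before seeing the next job, an algorithm must either place the current one in the schedule or pay its penalty. Its cost is the final makespan plus all penalties paid. It is *$c$-competitive* if this cost never exceeds $c$ times the off-line optimum. All algorithms in this paper are deterministic.

In the *preemptive* version, both the algorithm and the optimum may split a job into pieces that run at disjoint times. The algorithm must fix all pieces when the job arrives. We write $c_m$ and $c_m^{\rm pr}$ for the optimal competitive ratios without and with preemption.

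Bartal et al. showed that $\sup_m c_m=1+\phi\approx2.618$, where $\phi$ is the golden ratio. For fixed $m$ they proved $c_m\ge\rho_m$, where

$$\rho_2=\phi,\qquad \rho_3\approx1.8393,\qquad \rho_4\approx1.9276,\qquad \rho_5\approx1.9659,$$

and $\rho_m<2$ for all $m$. Seiden observed that their proof also gives $c_m^{\rm pr}\ge\rho_m$ (see [2, Section 6]). They matched the bound for $m=2$. They asked for tight bounds for other fixed $m$, and whether preemption helps for $m=3$.

Epstein and Zebedat-Haider [4] settled three machines for unit jobs. Yang and Tan [9] settled three machines for general jobs in both versions, and improved the guarantees for several other small $m$. We know their work only through the account in [1], which reports no exact ratio beyond three machines.

Our main result is that the two versions part at four machines:

$$c_4^{\rm pr}=\rho_4<1.954\le c_4 .$$

We also prove $c_m\ge2.014$ for every $m\ge5$. To our knowledge, $\rho_4$ and $\rho_5$ were the best earlier lower bounds for four and five machines. Our analysis further gives $c_5^{\rm pr}\le2$, which separates the versions on five machines, and $c_4\le2$. These last two upper bounds may overlap with [9], and we claim no priority for them.

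The bound $\rho_m$ comes from inputs with at most $m$ jobs, so it reflects only the difficulty of deciding what to reject. Our non-preemptive lower bounds run that construction twice, at two different scales. In between, cheap jobs force the algorithm to occupy every machine. A preemptive algorithm can keep a machine lightly loaded, as long as it does not accept too many cheap jobs. Our optimal algorithm has an additional rejection rule for this purpose.

We then turn to preemptive algorithms for arbitrary $m$. Seiden [8] gave an upper bound of $(4+\sqrt{10})/3\approx2.38743$ and a lower bound of $2.12457$. We prove

$$2.1828\le\sup_m c_m^{\rm pr}\le2.339 .$$

Seiden also proved a lower bound of $2.33246$ for algorithms that schedule the accepted jobs without regard to penalties. Our algorithm belongs to this class, so it is within $0.007$ of the best in the class.

Section 3 presents the algorithms and Section 4 the lower bounds.

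## 2 Notation

Job $j\in J$ has processing time, or *size*, $p_j>0$ and penalty $w_j\ge0$. For $X\subseteq J$, let $P(X)$ and $W(X)$ be its total size and total penalty. We write $x^+=\max\{x,0\}$.

Each of our algorithms has a target ratio $c>1$ and a threshold $\theta>0$, and it rejects every job of $B=\{j\mid w_j\le\theta p_j\}$. For $j\notin B$, the *reduced penalty* is $v_j=w_j-\theta p_j>0$, and $V(X)=\sum_{j\in X}v_j$. Put

$$\kappa=c-m\theta,\qquad \mu=(c-1)\theta .$$

The sets $A$ and $R$ consist of the jobs **of $J-B$** that the algorithm accepts and rejects. The algorithm's makespan is $C^{ON}$, its cost is $Z^{ON}$, and $T$ is the largest size in $A$ (zero if $A=\emptyset$).

We fix an optimal solution, with cost $Z^{OPT}$ and makespan $C$. It splits $J-B$ into $A^{OPT}$ and $R^{OPT}$. The two solutions disagree on

$$S=R\cap A^{OPT}\qquad\text{and}\qquad E=A\cap R^{OPT}.$$

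About the optimal schedule, the upper bounds use only that its jobs have sizes at most $C$ and total size at most $mC$. They therefore hold against the preemptive optimum.

**Lemma 1** *We have $Z^{ON}\le cZ^{OPT}$ whenever*

$$C^{ON}-\theta P(A)+V(R)\le\kappa C+\sum_{j\in R^{OPT}}(\mu p_j+cv_j),\tag{1}$$

*or, equivalently,*

$$C^{ON}-\theta P(A)+V(S)\le\kappa C+(c-1)W(R-S)+\mu P(E)+cV(E).\tag{2}$$

**Proof.** The equivalence follows from $\mu p_j+cv_j=v_j+(c-1)w_j$. The left side of (1) equals $Z^{ON}-W(B)-\theta P(J-B)$. Add $W(B)+\theta P(J-B)$ to both sides. On the right, a job rejected by the optimum then contributes at most $cw_j$, and a job accepted by it contributes at most $\theta p_j$. The latter contributions total at most $m\theta C=(c-\kappa)C$. □

## 3 On-line algorithms

We begin with a preemptive scheduling routine. We combine it with rejection rules, first for four and five machines and then for arbitrary $m$. The last part treats three machines.

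### 3.1 Scheduling the accepted jobs

Our preemptive algorithms assign a deadline to each accepted job. They meet these deadlines by a standard staircase construction (cf. [3, 7]).

**Lemma 2** *Suppose that jobs arrive with non-decreasing deadlines $D_j\ge p_j$. Suppose also that for any $m$ jobs $j_1<\dots<j_m$,*

$$\sum_{j<j_1}p_j\le\sum_{i=1}^m(D_{j_i}-p_{j_i}).\tag{3}$$

*Then the jobs can be scheduled on-line, with preemption, so that all deadlines are met.*

**Proof.** Machine $i$ will be busy exactly during $[0,L_i)$, where $L_1\ge\dots\ge L_m$. When a job of size $p$ and deadline $D$ arrives, put $L_0=D$, and let $k\ge1$ be the least index with $p\le D-L_k$. For each $1\le i<k$, run the job on machine $i$ during $[L_i,L_{i-1})$. Run the remainder on machine $k$ from time $L_k$. This last piece ends by $L_{k-1}$, so the pieces are disjoint in time and the loads stay ordered.

It remains to show that $k$ exists. Let $U_i=L_i+\dots+L_m$. Then $U_1$ is the total size so far. For $i\ge2$, a step either leaves $U_i$ unchanged or replaces it by the old value of $U_{i-1}-(D-p)$. By induction, each positive $U_i$ equals the total size of some prefix of the input, minus the sum of $D_j-p_j$ over $i-1$ jobs that follow this prefix. If a new job had $p>D-L_m$, this expression for $U_m=L_m>0$, together with the new job, would violate (3). □

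### 3.2 Four and five machines

The algorithm has two further parameters, $\gamma$ and $\tau$. Its makespan may grow by $\gamma p_j$ for an accepted job $j$. If the optimum rejects that job, only $cw_j$ is available to pay for it. We call the difference the *deficit* of the job:

$$\delta_j=\gamma p_j-cw_j=dp_j-cv_j,\qquad\text{where }d=\gamma-c\theta .$$

Step (ii) below is a cumulative rejection rule in the spirit of [2]. Step (iii) limits the total deficit of the accepted jobs.

**Algorithm RD** (REJECT-DEFICIT)

Start with $F=\Delta=0$. For each job $j$, apply the first step whose condition holds.

(i) If $j\in B$, reject it.

(ii) If $F+cw_j<p_j$, reject it and add $f_j=(c-1)w_j$ to $F$.

(iii) If $\Delta+\delta_j>\tau F$, reject it and add $f_j=cv_j$ to $F$.

(iv) Otherwise accept it, add $\delta_j^+$ to $\Delta$, and schedule it by Lemma 2 with deadline
$$D_j=\max\{\gamma P,\ \theta P+(1-\theta)T\}.$$
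Here $P$ and $T$ are the total and the largest size accepted so far, including $j$.

For the analysis, define

$$r=\frac{1-\theta}{1-\gamma},\qquad \Lambda=\kappa-1+\theta,\qquad \xi=\Big(1+\frac1c\Big)d,\qquad \nu=\min\{\xi,\mu\},$$

$$\tau'=\tau-\frac d{1-c\theta},\qquad h(a,b)=\sum_{i\ge1}(ac^{-i}-b)^+ .$$

We require $0<d\le c\mu$, $\gamma<1$, $\tau'\ge0$, $\tau\le1$, and

$$1-\gamma\le\theta(1+r+\dots+r^{m-2}),\tag{4a}$$
$$h(1,\theta)\le\Lambda,\tag{4b}$$
$$h\big(1-\tau(c-1)/c,\ \gamma/c\big)+md/c\le\Lambda,\tag{4c}$$
$$h\big(c-\tau'(c-1)\nu/d,\ \theta+\xi\big)+m\xi\le\kappa,\tag{4d}$$
$$h\big(1+\tau(c-1),\ \gamma\big)+m\gamma\le c.\tag{4e}$$

**Theorem 3** *Under these conditions, **RD** is a $c$-competitive preemptive algorithm for $m$ machines.*

**Proof.** *The deadlines are met.* They are non-decreasing, and $D_j\ge p_j$. Consider accepted jobs $j_1<\dots<j_m$. Let $x_0$ be the total size accepted before $j_1$, and put $x_i=x_{i-1}+p_{j_i}$. The two terms in the deadline give

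$$D_{j_i}-p_{j_i}\ge\max\{\theta x_{i-1},\ x_{i-1}-(1-\gamma)x_i\}.$$

Given $a\ge0$, average these two bounds, with weight $\min\{1,a/(1-\gamma)\}$ on the second. This yields

$$D_{j_i}-p_{j_i}+ax_i\ge\min\{1,\theta+ra\}\,x_{i-1}.$$

Let $a_0=0$ and $a_{k+1}=\min\{1,\theta+ra_k\}$. By induction, the last $k$ terms on the right of (3) sum to at least $a_kx_{m-k}$. Condition (4a) gives $a_{m-1}\ge1-\gamma$. Hence $a_m=1$, and (3) holds.

*Basic estimates.* The algorithm maintains $\Delta\le\tau F$, so every job rejected in Step (iii) has $\delta_j>0$. For such a job, $d\le c\mu$ gives $w_j<\gamma p_j/c\le c\theta p_j$. It follows that

$$f_j\le(c-1)w_j\qquad\text{for all }j\in R.\tag{5}$$

Write $f(X)=\sum_{j\in X}f_j$. Split $S$ into the jobs $S_1$ rejected in Step (ii) and the jobs $S_2$ rejected in Step (iii). Put $W_1=W(S_1)$, $P_1=P(S_1)$ and $P_2=P(S_2)$. The optimum schedules $S$ and $A-E$, so

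$$P_1+P_2+P(A-E)\le mC.\tag{6}$$

Let $q_1,q_2,\ldots\le C$ be the sizes in $S_1$, from the last job to the first. If $W'$ is the total penalty of the jobs of $S_1$ preceding $j\in S_1$, then Step (ii) gives $W'+w_j\le(W'+p_j)/c$. Iterating, $W_1\le\sum_iq_ic^{-i}$. Thus, for every $a$ and every $b\ge0$,

$$aW_1-bP_1\le h(a,b)\,C.\tag{7}$$

*Two bounds on $S$.* We claim that

$$V(S)\le\Lambda C+\mu P(E),\tag{8}$$
$$V(S)+f(S)\le\kappa C+\mu P(E-\{\ell\})\qquad\text{for each }\ell\in E.\tag{9}$$

Both are clear if $S=\emptyset$. Otherwise let $z$ be the last job of $S$.

Suppose first that $z\in S_1$. When $z$ arrives, $F$ already includes $cV(S_2)$. The last step of the iteration above therefore gives the stronger bound $W_1+V(S_2)\le\sum_iq_ic^{-i}$. By (4b), $V(S)\le\Lambda C$, which proves (8). Moreover, $f(S-\{z\})+cw_z<p_z$ and $v_z+f_z=cw_z-\theta p_z$. Hence

$$V(S)+f(S)\le V(S-\{z\})+(1-\theta)p_z\le(\Lambda+1-\theta)C=\kappa C,$$

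which proves (9).

Suppose now that $z\in S_2$. All jobs of $S_2$ have positive deficit, so

$$cV(S_2)\le dP_2-\delta_z.\tag{10}$$

When $z$ arrives, $\Delta\le dP(A)$ and $F\ge(c-1)W_1$. Step (iii) thus gives $\delta_z\ge\tau(c-1)W_1-dP(A)$. Substitute this in (10), and use (6) and $\theta+d/c=\gamma/c$:

$$V(S)\le\Big(1-\frac{\tau(c-1)}c\Big)W_1-\frac\gamma cP_1+\frac{md}cC+\frac dcP(E).$$

Now (7), (4c) and $d/c\le\mu$ prove (8).

For (9), note that $\ell$ was not rejected in Step (ii). So $(1-c\theta)p_\ell-cv_\ell\le F$ at its arrival and at all later times. As $d<1-c\theta$, this implies $\delta_\ell^+\le(\tau-\tau')F$ at those times. Whether or not $\ell$ precedes $z$, we therefore have $\Delta\le dP(A-\{\ell\})+(\tau-\tau')F$ when $z$ arrives. Consequently,

$$\delta_z\ge\tau'(c-1)W_1-dP(A-\{\ell\}).$$

By (10), $\delta_z>0$ and $\nu\le\xi$,

$$(1+c)V(S_2)\le\xi P_2-\frac\nu d\delta_z\le\xi P_2+\nu P(A-\{\ell\})-\frac{\tau'(c-1)\nu}dW_1 .$$

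Add $V(S_1)+f(S_1)=cW_1-\theta P_1$. Bound $\nu$ by $\xi$ on $A-E$ and by $\mu$ on $E-\{\ell\}$, and apply (6):

$$V(S)+f(S)\le\Big(c-\frac{\tau'(c-1)\nu}d\Big)W_1-(\theta+\xi)P_1+m\xi C+\mu P(E-\{\ell\}).$$

Then (7) and (4d) prove (9).

*The competitive ratio.* We verify (2) for each of the two terms in the last deadline. From here on, $F$ and $\Delta$ have their final values.

Assume $C^{ON}\le\theta P(A)+(1-\theta)T$. If $T\le C$, then (2) follows from (8). If $T>C$, a largest accepted job $\ell$ lies in $E$. Since it was not rejected in Step (ii), (5) gives

$$(1-\theta)T\le F+cw_\ell-\theta p_\ell\le f(S)+(c-1)W(R-S)+\mu p_\ell+cv_\ell .$$

Adding $V(S)$ and using (9), we obtain (2).

Assume finally that $C^{ON}\le\gamma P(A)$. By (5) and $\tau\le1$,

$$(\gamma-\theta)P(E)-\mu P(E)-cV(E)=\sum_{j\in E}\delta_j\le\Delta\le\tau f(S)+(c-1)W(R-S).$$

In view of (6), it suffices to show that

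$$V(S)+\tau f(S)-(\gamma-\theta)P(S)\le(c-m\gamma)C.$$

A job of $S_2$ contributes at most zero to the left side, because

$$(1+\tau c)v_j\le(1/c+\tau)dp_j\le(\mu+d)p_j=(\gamma-\theta)p_j .$$

The jobs of $S_1$ contribute $(1+\tau(c-1))W_1-\gamma P_1$. By (7) and (4e), this is at most $(c-m\gamma)C$. □

**Theorem 4** *With preemption, the optimal competitive ratio on four machines is $\rho_4$. On five machines it is at most $2$.*

**Proof.** The bound $c_4^{\rm pr}\ge\rho_4$ is in [2, Theorem 4 and Section 6]. For the upper bounds we use the following parameters. The derived values are rounded.

| $m$ | $c$ | $\theta$ | $\gamma$ | $\tau$ | $\mu$ | $d$ | $\xi$ | $\tau'$ |
|---|---|---|---|---|---|---|---|---|
| 4 | $\rho_4$ | $\rho_4^{-3}$ | 0.39 | 0.48 | 0.12951 | 0.12086 | 0.18356 | 0.31464 |
| 5 | 2 | 1/8 | 0.3 | 0.45 | 0.125 | 0.05 | 0.075 | 0.38333 |

For $m=4$, the numbers $c^{-1},c^{-2},c^{-3}$ are approximately $0.518790$, $0.269143$ and $0.139629$. In both rows, at most two terms of each sum $h$ are positive. Condition (4b) holds with equality, since in both cases

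$$c=1+c^{-1}+c^{-2}+(m-3)\theta .$$

The other conditions hold with room to spare:

| $m$ | (4a) | (4c) | (4d) | (4e) |
|---|---|---|---|---|
| 4 | $0.61<0.614$ | $0.453<0.508$ | $1.361<1.369$ | $1.920<1.927$ |
| 5 | $0.7<0.720$ | $0.407<0.5$ | $1.044<1.375$ | $1.988<2$ |

In this table, left sides are rounded up and right sides are rounded down. □

The same proof gives $c_4\le2$. Take $c=2$ and $\theta=1/4$, omit Step (iii), and put each accepted job on a least loaded machine. Then $C^{ON}\le\theta P(A)+(1-\theta)T$ by Graham's bound [5], and $S_2=\emptyset$. In this situation the proof needs only (4b), which holds with equality.

### 3.3 Arbitrary number of machines

As in [8], we combine a cumulative rejection rule with a preemptive scheduler that ignores penalties. Let

$$c=2.339,\qquad \alpha=c-1-\frac1{c-1}\approx0.59217,\qquad \beta=(c-1)\alpha<1,\qquad \theta=\frac\alpha m .$$

Thus $\kappa=c/(c-1)$ and $m\mu=\beta$.

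**Algorithm RRP** (REJECT-REDUCED-PENALTY)

(i) Reject every job of $B$.

(ii) Let $V$ be the total reduced penalty of the jobs rejected by this step so far. Reject $j\notin B$ if $(c-1)(V+v_j)\le p_j$.

(iii) Otherwise accept $j$, and schedule it by Lemma 2 with deadline
$$D_j=\alpha M+T+\beta(M-T)^+ .$$
Here $mM$ and $T$ are the total and the largest size accepted so far, including $j$.

**Theorem 5** *For every $m$, **RRP** is a $2.339$-competitive preemptive algorithm.*

**Proof.** The deadlines satisfy $D_j\ge p_j$, and they are non-decreasing because $\beta<1$. For $t>0$ define

$$u_j=\min\{p_j,(t-D_j+p_j)^+\},\qquad g(y)=\begin{cases}1,&y\le t/(c\alpha),\\(t/y-\alpha)^+,&y>t/(c\alpha).\end{cases}$$

We claim that $u_j\le p_jg(M)$, where $M$ and $T$ have the values used in $D_j$. This is clear for $M\le t/(c\alpha)$. Otherwise $D_j\ge c\alpha M>t$, so $u_j/p_j\le(1-(D_j-t)/T)^+$. If $T\ge M$, this equals $(t-\alpha M)^+/T\le g(M)$. If $T<M$, then

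$$1-\frac{D_j-t}T=\beta-\frac{c\alpha M-t}T\le\beta-\frac{c\alpha M-t}M=\frac tM-\alpha .$$

The claim follows. The function $g$ is non-increasing, and job $j$ raises $M$ by $p_j/m$. Therefore

$$\sum_{j\in A}u_j\le m\int_0^\infty g(y)\,dy=mt\Big(\frac1{c\alpha}+\ln c-1+\frac1c\Big)\le mt,$$

since the bracket equals $0.9992\ldots$.

Given accepted jobs $j_1<\dots<j_m$, take $t=D_{j_1}$. Accepted jobs before $j_1$ have $u_j=p_j$, and $u_{j_i}\ge t-D_{j_i}+p_{j_i}$. The last inequality then gives (3), so all deadlines are met.

Now let $M$ and $T$ have their final values. Then

$$C^{ON}-\theta P(A)\le T+\beta(M-T)^+\qquad\text{and}\qquad\mu P(E)\ge\beta(M-C)^+ .$$

Step (ii), applied to the last job of $S$ if there is one, gives $V(S)\le C/(c-1)$.

If $T\le C$, then $T+\beta(M-T)^+\le C+\beta(M-C)^+$ and $C+V(S)\le\kappa C$. This proves (2).

If $T>C$, a largest accepted job $\ell$ lies in $E$, and $T<(c-1)(V(R)+v_\ell)$. Hence

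$$T+V(S)\le cV(S)+(c-1)W(R-S)+cV(E).$$

Since $cV(S)\le\kappa C$ and $\beta(M-T)^+\le\mu P(E)$, we again obtain (2). □

### 3.4 Three machines

The three-machine case was settled by Yang and Tan [9]. We need its value only to conclude that four is the smallest number of machines on which preemption helps. We include a short proof so that this conclusion is self-contained.

Let $c=\rho_3$, $\theta=c^{-2}$ and $\varepsilon=\frac13-\theta\approx0.0377$. Then $\mu=\frac1c-\theta\approx0.2481$ and $\kappa=\mu+1-\theta\approx0.9525$. Give a job the *charge* $y_j=v_j$ if $j\in R$, and $y_j=\varepsilon p_j$ if $j\in A$. Let $Y$ be the total charge so far, and $3M$ the total size accepted so far.

**Algorithm RC** (REJECT-CHARGE)

(i) Reject $j$ if $j\in B$ or $Y+v_j\le\mu p_j$.

(ii) Otherwise accept $j$ and update $Y$ and $M$. Put $j$ on the second most loaded machine if it finishes there by time $M+cY$. If it does not, put it on the least loaded machine.

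**Proposition 6** *$c_3=c_3^{\rm pr}=\rho_3$.*

**Proof.** By the lower bound of [2], it suffices to verify (1) for the non-preemptive algorithm **RC**. Call the right side of (1) $Q$, and disregard the jobs of $B$.

If $z$ is the last job of $S$, the total charge of $A^{OPT}$ is at most $\mu p_z+\varepsilon(3C-p_z)\le(\mu+2\varepsilon)C$. The last bound also holds when $S=\emptyset$. Since $(1+c)(\mu+2\varepsilon)<\kappa$, $(1+c)\varepsilon<\mu$, and $v_j\le\mu p_j$ on $R$,

$$(1+c)\sum_{j\in A^{OPT}}y_j\le\kappa C,\qquad(1+c)y_j\le\mu p_j+cv_j\ \text{ for all }j.\tag{11}$$

Let $L_1\ge L_2\ge L_3$ be the machine loads, and put $X=Y-M+L_3=V(R)+L_3-\theta P(A)$. Note that $X\le Y$. We claim that after every prefix $I$ of the input,

$$X\le\mu\max\{\max_{j\in I}p_j,\ P(I)/2\}.\tag{12}$$

After rejecting $j$ we have $X\le Y\le\mu p_j$. Placing a job on the second machine decreases $X$. In the remaining case $L_2+p_j>M+cY$, so the new least load is at most the old $L_1\le3M-L_2-p_j<2M-cY$. Hence $X\le M-(c-1)Y$. Adding $1/c$ times this inequality to $2-1/c$ times $X\le Y$ gives

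$$2X\le Y+M/c=V(R)+\Big(\varepsilon+\frac1{3c}\Big)P(A)\le\mu P(I).$$

This proves (12).

If $C^{ON}\le M+cY$ at the end, the left side of (1) is at most $(1+c)Y$, which is at most $Q$ by (11). Otherwise a job $\ell$ that finishes last was put on the least loaded machine. The left side of (1) is then at most $(1-\theta)p_\ell+N$. Here $N$ is the value of $X$ just before $\ell$, plus the reduced penalties of the jobs rejected after $\ell$. In particular, $N\le Y-y_\ell$.

If $\ell\in R^{OPT}$, its acceptance implies $(1-\theta)p_\ell\le c(Y-y_\ell)+\mu p_\ell+cv_\ell$. Then (11) gives (1).

If $\ell\in A^{OPT}$, let $K=(3C-p_\ell)/2+P(R^{OPT})$. This is at least the size of every job, and at least half the total size of the jobs other than $\ell$. Thus $N\le\mu K$: use (12) if no job is rejected after $\ell$, and Step (i) for the last rejected job otherwise. Finally,

$$Q-(1-\theta)p_\ell\ge\mu C+(1-\theta)(C-p_\ell)+\mu P(R^{OPT})\ge\mu K.\qquad\square$$

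## 4 Lower bounds for on-line algorithms

The first part of this section concerns non-preemptive algorithms on four or more machines. The second concerns preemptive algorithms on many machines.

Say that an algorithm *beats* $c$ if $Z^{ON}<cZ^{OPT}$ on every input with positive optimum. If no algorithm beats $c$, the optimal ratio is at least $c$. A job is *mandatory* if its penalty is so large that an algorithm beating $c$ cannot reject it.

Both constructions begin with the *opening* of [2]: $k$ unit jobs with penalties $c^{-1},\dots,c^{-k}$. An algorithm that beats $c$ rejects all of them. Indeed, if job $i$ were the first one accepted, the cost at that moment would be at least

$$1+\sum_{j<i}c^{-j}=c\sum_{j\le i}c^{-j}\ge cZ^{OPT}.$$

We write $W=\sum_{j=1}^kc^{-j}$ for the penalty paid in the opening.

### 4.1 Small number of machines

Theorem 6 of [2] exploits cheap jobs that the algorithm accepts and the optimum later discards. We use such jobs to force one job onto every machine, and then repeat the opening with larger jobs.

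**Theorem 7** *Without preemption, $c_4\ge1.954$, and $c_m\ge2.014$ for every $m\ge5$.*

**Proof.** Let $(c,k,x)=(1.954,2,6)$ if $m=4$, and $(c,k,x)=(2.014,3,4)$ if $m\ge5$. Define

$$\eta=c-1-W,\qquad Z=1+2\eta+(k-2)c^{-3},\qquad y=x+1+W-cZ .$$

To five decimals, the values are as follows.

| | $W$ | $\eta$ | $cZ$ | $y$ | $c^{-1}+c^{-2}$ |
|---|---|---|---|---|---|
| $m=4$ | 0.77368 | 0.18032 | 2.65869 | 5.11499 | 0.77368 |
| $m\ge5$ | 0.86547 | 0.14853 | 2.85881 | 3.00667 | 0.74306 |

Suppose that an algorithm beats $c$. After the opening, present $m-k\ge2$ unit jobs with penalty $\eta$. The algorithm must accept all of them. Otherwise, stop at the first rejection, and add one mandatory unit job if nothing has been accepted yet. There are at most $m$ jobs, so $Z^{OPT}\le1$, while $Z^{ON}\ge1+W+\eta=c$.

Next present $k$ mandatory unit jobs. The algorithm has now accepted exactly $m$ of the $m+k$ jobs. An off-line solution can reject two jobs of penalty $\eta$ and, when $k=3$, also the job of penalty $c^{-3}$. It schedules the other $m$ jobs in parallel, at total cost $Z$. Since $cZ<2+W$, the algorithm cannot have two jobs on one machine. Thus each of its machines holds a unit job.

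Now present two jobs of size $x$, with penalties $y/c$ and $y/c^2$. Accepting the first would cost at least

$$W+1+x=c\,(Z+y/c).$$

Rejecting the first and accepting the second would cost at least

$$W+y/c+1+x=c\,(Z+y/c+y/c^2).$$

In each case the bracket is the cost of a feasible solution for the input so far. So the algorithm rejects both jobs.

Finish with a mandatory job of size $x$. In both parameter settings, $m+k\le(m-3)x$. An off-line solution can therefore give each of the three large jobs its own machine, and fit all unit jobs on the remaining machines by time $x$. Hence $Z^{OPT}\le x$, whereas

$$Z^{ON}\ge W+y(c^{-1}+c^{-2})+1+x .$$

For $m=4$ this exceeds $11.73$, and $cx=11.724$. For $m\ge5$ it exceeds $8.09$, and $cx=8.056$. In both cases the algorithm fails to beat $c$. □

Together with Theorem 4, Proposition 6 and the two-machine result of [2], this gives the following.

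**Corollary 8** *For $m\ge2$, we have $c_m=\rho_m$ if and only if $m\le3$. Moreover, $c_m^{\rm pr}=c_m$ for $m=2,3$, and $c_m^{\rm pr}<c_m$ for $m=4,5$.*

### 4.2 Arbitrary number of machines

For $c>1$ let

$$G(c)=c-\frac1{c-1}-c\ln\frac c{c-1}.$$

Since $\ln\frac c{c-1}\le\frac1{c-1}$, the derivative of $G$ is positive. Its unique zero is $\sigma=2.1828\ldots$.

After the opening, we fill the optimal schedule completely. We then continue with the geometric sequence known from preemptive scheduling without rejection [3].

**Theorem 9** *For every $c<\sigma$ and all sufficiently large $m$, we have $c_m^{\rm pr}\ge c$.*

**Proof.** Let $c>1$, and suppose that for arbitrarily large $m$ some preemptive algorithm beats $c$. Present the opening with $k=\lfloor\sqrt m\rfloor$, followed by $m-k$ mandatory unit jobs. At this point $Z^{OPT}\le1$, so the algorithm completes the mandatory jobs by time $t=c-W$.

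Continue with $n=\lfloor m\ln\frac c{c-1}\rfloor$ mandatory jobs of sizes

$$s_i=\Big(\frac m{m-1}\Big)^i,\qquad i=1,\dots,n .$$

After the $i$-th of them, the total size of all jobs presented is $m+s_1+\dots+s_i=ms_i$, and the largest size is $s_i$. By McNaughton's theorem [6], the optimal preemptive makespan of a set of jobs is the maximum of the largest size and the average machine load. Thus $Z^{OPT}\le s_i$.

The algorithm must therefore complete this job by time $cs_i-W=t+c(s_i-1)$. A job cannot run on two machines at once, so at least

$$s_i-c(s_i-1)=c-(c-1)s_i$$

units of it are processed before time $t$. The machines can process at most $mt$ units by that time. Summing over all mandatory jobs,

$$(m-k)+cn-(c-1)\,m(s_n-1)\le m(c-W).$$

Divide by $m$ and let $m\to\infty$. Then $k/m\to0$, $W\to\frac1{c-1}$ and $s_n\to\frac c{c-1}$, and we obtain

$$c\ln\frac c{c-1}\le c-\frac1{c-1}.$$

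This says that $G(c)\ge0$, so $c\ge\sigma$. □

## 5 Open problems

Without preemption, the ratio for four machines lies between $1.954$ and $2$, and we do not know its value. With preemption, the bound $\rho_m$ is tight for $m\le4$ and is not tight for large $m$. The first $m$ for which it fails remains to be found. It is also open whether $c_m^{\rm pr}<c_m$ for every $m\ge4$.

For arbitrary $m$, the preemptive ratio lies between $2.1828$ and $2.339$. By the bound in [8], an algorithm with ratio below $2.33246$ would have to use the penalties when it places the accepted jobs. This would be a real difference from the non-preemptive problem, where list scheduling suffices for the optimal ratio $1+\phi$.

## References

[1] K. Baba, E. Bampis, G. Mitropoulos, and A. Pagourtzis. To schedule or not to schedule: A simple learning-augmented algorithm for online scheduling with rejections. arXiv:2612.18804, 2026.

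[2] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie. Multiprocessor scheduling with rejection. *SIAM J. Discrete Math.*, 13(1):64–78, 2000.

[3] B. Chen, A. van Vliet, and G. J. Woeginger. An optimal algorithm for preemptive on-line scheduling. *Oper. Res. Lett.*, 18:127–131, 1995.

[4] L. Epstein and H. Zebedat-Haider. Online scheduling of unit jobs on three machines with rejection: A tight result. *Inform. Process. Lett.*, 116(3):252–255, 2016.

[5] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical J.*, 45:1563–1581, 1966.

[6] R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.*, 6:1–12, 1959.

[7] S. Sahni. Preemptive scheduling with due dates. *Oper. Res.*, 27(5):925–934, 1979.

[8] S. S. Seiden. Preemptive multiprocessor scheduling with rejection. *Theoret. Comput. Sci.*, 262:437–458, 2001.

[9] Yang and Tan, 2026. Work on on-line scheduling with rejection on few machines, as cited and summarized in [1, Sections 1 and 2].
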